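# Bracketing with the limiting variance for absolutely regular empirical processes

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Consider a strictly stationary sequence with marginal law $P$, $\beta$-mixing coefficients $\beta_n$ and empirical process $Z_n$. Measure the size of a square integrable function by
$$\|f\|_{2,\Gamma}^2=(P|f|)^2+\limsup_{n}\operatorname{Var}Z_n(|f|).$$
We prove that, when $\sum\beta_n<\infty$, Ossiander's bracketing theorem holds with $\|\cdot\|_{2,\Gamma}$ in place of the $\mathcal L_2(P)$-norm. This contains the main theorem of Doukhan, Massart and Rio (1995), and the mixing rate no longer appears in the entropy condition. The main step is to show that $\|\cdot\|_{2,\Gamma}$ is monotone up to a constant.

We also obtain a necessary and sufficient condition, assuming only $\beta_n=O((\log n)^{-8})$. There is one i.i.d. sequence of random signed measures, determined by the law of the observations, such that a countable $P$-Donsker class is Donsker for the observations if and only if it is Donsker for this i.i.d. sequence.

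*Key words:* absolute regularity, empirical processes, entropy with bracketing, limiting variance, Donsker classes.

## 1. INTRODUCTION

Throughout, $\xi=(\xi_i)_{i\in\mathbb Z}$ is strictly stationary, takes values in a Polish space $\mathcal X$ and has marginal law $P$. We write $Pf=\int f\,dP$ and
$$Z_n(f)=n^{-1/2}\sum_{i=1}^n(f(\xi_i)-Pf).$$
A class $\mathcal F$ is *Donsker for $\xi$* if $Z_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process. It is *$P$-Donsker* if this holds for independent observations with law $P$.

### Independent observations

Ossiander (1987) proved that $\mathcal F$ is $P$-Donsker when the square root of its entropy with bracketing is integrable. Andersen *et al.* (1988) gave a version with majorizing measures. In Ossiander's theorem, a bracket of width $h\ge0$ has squared size $(Ph)^2+\operatorname{Var}Z_n(h)$. Its size is therefore determined by the mean of $h$ and by the Gaussian limit. Necessary and sufficient conditions are also known [Giné and Zinn (1984), Talagrand (1987)].

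### Weakly dependent observations

Let $\beta_n$ be the total variation distance between the joint law of $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge n}$ and the product of their laws. Doukhan, Massart and Rio (1995), cited below as DMR, extended Ossiander's theorem to sequences with $\sum\beta_n<\infty$. They measure brackets by
$$\|f\|_{2,\beta}^2=\int_0^1\beta^{-1}(u)\,Q_f^2(u)\,du,$$
where $Q_f$ is the quantile function of $|f(\xi_0)|$. This norm depends only on $P$ and on the mixing rate, so it must accommodate the worst sequence with these characteristics.

The other general results we know also rest on upper bounds for the variance. Arcones and Yu (1994) and Rio (1998) treat uniform entropy. Rio (2017, Chapter 8) treats bounded classes with brackets in a weighted $\mathcal L_1$-space. Dedecker and Louhichi (2002) and Deb and Mukherjee (2024) give further maximal inequalities. Dedecker, Kroll, Merlevède and Wendler (2026) use a quantile norm under geometric strong mixing.

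DMR considered the limiting variance as a way to measure functions, and set it aside for two reasons. Its existence does not guarantee a central limit theorem [see Herrndorf (1983)], and it lacks the monotonicity that bracketing requires. We show that, under their own assumption $\sum\beta_n<\infty$, both difficulties disappear for nonnegative functions once the squared mean is added. Since the width of a bracket is nonnegative, Ossiander's theorem follows with the variance replaced by the limiting variance.

We then ask exactly which $P$-Donsker classes remain Donsker for a given sequence. For Harris recurrent Markov chains, such questions are reduced to independent cycles by regeneration [Levental (1988), Chen (1999)]. We construct a substitute for these cycles for any absolutely regular sequence with $\beta_n=O((\log n)^{-8})$. No Markov property and no joint density is assumed.

Several ideas are borrowed. Section 3 adapts Kingman's (1962) bound on the waiting time in a queue. The chaining of section 4 follows Ossiander and DMR, indexed as in Talagrand (2005), except that we truncate block sums instead of values. Section 5 uses Cantor-like blocks, as do Merlevède, Peligrad and Rio (2009). It also uses a second moment bound of the kind introduced by Bai and Hsing (2005) for broken samples [see also Han and Niles-Weed (2024) and Jiao, Wu and Xu (2025)].

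## 2. STATEMENT OF RESULTS

The probability space is enlarged whenever a coupling requires it. Put $V_n(f)=\operatorname{Var}Z_n(f)$. Theorems 1 and 2 assume that
$$\theta=\sum_{n\ge1}\beta_n<\infty.\tag{2.1}$$

### The space $\mathcal L_{2,\Gamma}$

For $f\in\mathcal L_2(P)$, let
$$\|f\|_{2,\Gamma}^2=(P|f|)^2+\limsup_{n}V_n(|f|).$$
We denote by $\mathcal L_{2,\Gamma}$ the set of $f\in\mathcal L_2(P)$ for which this quantity is finite. For independent observations, $\|f\|_{2,\Gamma}=\|f\|_2$.

Let $H_\Gamma(\delta,\mathcal F)$ be the logarithm of the least number of brackets $[l,u]$ that cover $\mathcal F$, with $l,u\in\mathcal L_{2,\Gamma}$ and $\|u-l\|_{2,\Gamma}\le\delta$.

### The main result

**THEOREM 1.** – *Assume (2.1). If $\mathcal F\subset\mathcal L_{2,\Gamma}$ and*
$$\int_0^1\sqrt{H_\Gamma(\delta,\mathcal F)}\,d\delta<\infty,\tag{2.2}$$
*then $\mathcal F$ is Donsker for $\xi$. The limit has covariance $\Gamma(f,g)=\lim_n\operatorname{Cov}(Z_n(f),Z_n(g))$.*

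The proof rests on the following comparison of variances.

**THEOREM 2.** – *Assume (2.1).*

(i) *There is a constant $C_0\ge1$, depending only on $\theta$, such that whenever $|f|\le h$ and $h\in\mathcal L_2(P)$,*
$$\sup_nV_n(f)\le C_0^2\,\|h\|_{2,\Gamma}^2 .$$

(ii) *$\mathcal L_{2,\Gamma}$ is a linear space containing the bounded functions. On this space the limit $\Gamma$ exists, and the finite dimensional laws of $Z_n$ converge to centered Gaussian laws with covariance $\Gamma$.*

Thus, under (2.1), a nonnegative function satisfies the central limit theorem as soon as its variances $V_n$ are bounded. Some condition like (2.1) is needed in (i). The case $h=1$ says that every bounded function has bounded variances, and this fails for some Markov chains with nonsummable polynomial mixing rates [Davydov (1973)].

### Applications of Theorems 1 and 2

Condition (2.1) is assumed in all four applications.

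*1. The quantile norm.* – Proposition 1 and Lemma 1 of DMR give $\|f\|_{2,\Gamma}\le\sqrt5\,\|f\|_{2,\beta}$. The hypothesis of their Theorem 1 therefore implies (2.2).

*2. Weighted norms.* – By Viennet (1997), there is a finite measure $Q\ge P$, attached to the sequence, such that $V_n(f)\le Qf^2$ for all $f$ and $n$. Hence Ossiander's condition in $\mathcal L_2(Q)$ is sufficient, for bounded and unbounded classes alike.

*3. Ossiander's original condition.* – If the maximal correlations between $\xi_0$ and $\xi_k$ are summable, then $\|\cdot\|_{2,\Gamma}\le C\|\cdot\|_2$, and Ossiander's condition in $\mathcal L_2(P)$ is sufficient. This covers real Gaussian sequences with absolutely summable correlations.

For comparison, take a bounded class whose $\mathcal L_2(P)$-entropy with bracketing is $O(\delta^{-2\zeta})$ with $\zeta<1$, and let $\beta_n=O(n^{-b})$. Application 4 of DMR requires $b>1/(1-\zeta)$. For the sequences just described, $b>1$ is enough.

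*4. Countable spaces.* – If $\mathcal X=\mathbb N$, the class of all subsets is Donsker for $\xi$ if and only if
$$\sum_x\Gamma(\mathbb 1_{\{x\}},\mathbb 1_{\{x\}})^{1/2}<\infty .$$
This extends the criterion of Durst and Dudley (1980). For sufficiency, Theorem 2 gives $\sup_n\mathbb E\sum_{x>N}|Z_n(\mathbb 1_{\{x\}})|\to0$ as $N\to\infty$. For necessity, a tight Gaussian limit $G$ has an integrable supremum, so $\sum_x\mathbb E|G(\mathbb 1_{\{x\}})|<\infty$.

### A necessary and sufficient condition

The next theorem does not require (2.1).

**THEOREM 3.** – *Assume that $\beta_n=O((\log n)^{-8})$. There are a symmetric, finitely supported random signed measure $Y$ and a constant $C$, both depending only on the law of $\xi$, with the following properties.*

(i) *Let $f\in\mathcal L_2(P)$. Then $Z_n(f)$ is bounded in probability if and only if $\mathbb EY(f)^2<\infty$. In that case $Z_n(f)$ converges in law to some $N(0,\sigma^2(f))$, possibly degenerate, and*
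$$\mathbb EY(f)^2\le C(\sigma^2(f)+\operatorname{Var}_Pf),\qquad \sigma^2(f)\le C(\mathbb EY(f)^2+\operatorname{Var}_Pf).$$

(ii) *Let $\mathcal F$ be a countable $P$-Donsker class and let $Y_1,Y_2,\dots$ be independent copies of $Y$. Then $\mathcal F$ is Donsker for $\xi$ if and only if $n^{-1/2}(Y_1+\dots+Y_n)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight Gaussian process.*

The two Gaussian limits need not coincide. The theorem says nothing about classes that are not $P$-Donsker, and the exponent 8 has not been optimized. The law of $Y$ is not explicit, but (i) controls its covariance, which gives the following result.

**COROLLARY.** – *Assume that $\beta_n=O((\log n)^{-8})$. Let $X_i=\phi(\xi_i)$ take values in a separable Banach space $\mathbb B$ of cotype 2, with $X_0$ centered and pregaussian. Suppose there is a centered Gaussian vector $G$ in $\mathbb B$ such that $Z_n(u\circ\phi)$ converges in law to $u(G)$ for every $u\in\mathbb B^*$. Then $n^{-1/2}(X_1+\dots+X_n)$ converges in law to $G$ in $\mathbb B$.*

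*Proof.* – In a space of cotype 2, pregaussian vectors satisfy the i.i.d. central limit theorem [Ledoux and Talagrand (1991), Theorem 10.7]. This applies to $X_0$. It also applies to $Y(\phi)$, whose covariance is dominated by a Gaussian covariance by (i). Now apply (ii) to the functions $u\circ\phi$, with $u$ in a countable norming subset of the dual unit ball. ∎

Sections 3, 4 and 5 prove Theorems 2, 1 and 3 respectively. The appendix contains three lemmas used in section 5.

## 3. A VARIANCE INEQUALITY FOR NONNEGATIVE FUNCTIONS

In this section $L$ and $M$ range over $1,2,4,\dots$. Since $(\beta_n)$ is nonincreasing,
$$L\beta_L\le\theta,\qquad\sum_LL\beta_L\le2\theta .$$

Take the joint law of the past $(\xi_i)_{i\le0}$ and the future $(\xi_i)_{i>L}$, and subtract the product of their laws. Let $s_L-r_L$ be the Jordan decomposition of the difference. Then $s_L$ is dominated by the joint law, $r_L$ is dominated by the product law, and both have mass at most $\beta_L$. If $D$ and $H$ are nonnegative square integrable functions of the past and of the future respectively, then
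$$\operatorname{Cov}(D,H)=s_L(DH)-r_L(DH)\le s_L(DH).\tag{3.1}$$

For $h\ge0$ in $\mathcal L_2(P)$, put $h_i=h(\xi_i)$ and
$$A_L=\sum_{-L<i\le0}h_i+\frac12\sum_{-2L<i\le-L}h_i,\qquad B_L=\sum_{L<i\le2L}h_i,$$
$$\Sigma_M(h)=\|h\|_2^2+\sum_{L\le M}L^{-1}s_L(A_LB_L),\qquad\Sigma(h)=\sup_M\Sigma_M(h).$$
Each $\Sigma_M(h)$ is finite and is nondecreasing in $h$.

**PROPOSITION 1.** – *Assume (2.1). For $f$ and $h\ge0$ in $\mathcal L_2(P)$,*

(a) $\sup_nV_n(f)\le72\,\Sigma(|f|)$;

(b) $\Sigma_M(h)\le2V_{4M}(h)+C(Ph)^2$, *where $C$ depends only on $\theta$.*

*Proof.* – Let $m=Ph$, which we may assume positive. Put $X_i=h_i-m$ and $c_d=\mathbb EX_0X_d$.

Let $\phi_L$ be the piecewise linear function with values $0,1,0$ at $L,2L,4L$ that vanishes outside $[L,4L]$. Counting pairs of indices gives $\operatorname{Cov}(A_L,B_L)=L\sum_d\phi_L(d)c_d$. When $n$ is a power of two, $d\mapsto(1-d/n)_+$ is linear between consecutive powers of two. Therefore
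$$V_n(h)=c_0+2\Big(1-\frac1n\Big)c_1+2\sum_L\Big(1-\frac{2L}n\Big)_+\frac{s_L(A_LB_L)-r_L(A_LB_L)}L .$$
Dropping the terms in $r_L$, we get
$$V_n(h)\le3\Sigma_M(h)\quad\text{for every power of two }n\le4M.\tag{3.2}$$
Taking $n=4M$ and using $c_0=\|h\|_2^2-m^2$ and $c_1\ge-m^2$, we also get
$$\Sigma_M(h)\le V_{4M}(h)+3m^2+2\sum_{L\le M}L^{-1}r_L(A_LB_L).\tag{3.3}$$

The sequence $\sqrt{nV_n(h)}$ is subadditive. So (3.2) and the binary expansion of $n$ give $V_n(h)\le36\Sigma(h)$ for every $n$. Since $\Sigma(f_+)+\Sigma(f_-)\le\Sigma(|f|)$, part (a) follows.

For (b) we must absorb the last sum of (3.3) into the left side. Set
$$a=2^{11}m,\qquad u_L=\mathbb E(X_1+\dots+X_L-2aL)_+,\qquad t_L=3aL\beta_L+u_L,\qquad T=\sum_{L\le M}t_L .$$
Let $S$ be a sum of $L$ consecutive $h_i$, all in the past or all in the future. Splitting $S$ at the level $(m+2a)L$ shows that
$$s_L(S)\le t_L,\qquad r_L(S)\le t_L.\tag{3.4}$$

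To bound $T$ we introduce a queue. Let $W_t=0$ for $t\le0$, and $W_t=(W_{t-1}+X_t-a)_+$ for $t\ge1$. Then
$$W_t=\max_{0\le j\le t}\ \sum_{t-j<i\le t}(X_i-a),$$
so $W_t$ is stochastically nondecreasing in $t$, by stationarity.

**CLAIM 1.** – $\sum_{L\le M}u_L\le6\,\mathbb EW_M$.

*Proof.* – Fix $L$ and let $W_t'=(W_t-aL)_+$. For $t\ge0$ we have $W_{t+L}\ge W_t+\sum_{t<i\le t+L}X_i-aL$. Since $X_i\ge-m\ge-a$, this gives the two inequalities
$$\sum_{t<i\le t+L}X_i-2aL\le W'_{t+L}-W'_t,\qquad W'_t-W'_{t+L}\le2aL\,\mathbb 1_{\{W_t>aL\}} .$$
Along $t=0,L,\dots,M$, the total increase of $W'$ equals $W'_M$ plus its total decrease. Taking expectations and dividing by $M/L$,
$$u_L\le\frac LM\,\mathbb EW_M+2aL\,\mathbb P(W_M>aL).$$
Sum over $L\le M$, using $\sum_LaL\,\mathbb 1_{\{aL<w\}}\le2w$. ∎

**CLAIM 2.** – $a\,\mathbb EW_M\le a^2+4\Sigma_M(h)+4mT$.

*Proof.* – Take expectations in $W_t^2\le(W_{t-1}+X_t-a)^2$ and sum over $1\le t\le2M$. Since $\sum_{t=1}^{2M}\mathbb EW_{t-1}\ge M\,\mathbb EW_M$, we obtain
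$$a\,\mathbb EW_M\le\|h\|_2^2+a^2+\frac1M\sum_{t=1}^{2M}\operatorname{Cov}(W_{t-1},h_t).\tag{3.5}$$

For $\tau<t$, put $W^t_\tau=(W_\tau-(t-1-\tau)a)_+$. This is a function of $(\xi_i)_{i\le\tau}$. It equals $W_{t-1}$ for $\tau=t-1$ and vanishes for $\tau\le0$. For $\tau\ge1$,
$$W^t_\tau=(W_{\tau-1}-(t-\tau)a+X_\tau)_+,\qquad W^t_{\tau-1}=(W_{\tau-1}-(t-\tau)a)_+ .$$
In all cases, therefore, $W^t_\tau-W^t_{\tau-1}$ lies between $0$ and $X_\tau$.

Let $\tau_L=(\lceil t/L\rceil-2)L$. Then $\tau_1=t-2$, $\ \tau_L+L<t\le\tau_L+2L$, and $\tau_L-\tau_{2L}\in\{L,2L\}$. For $t\le2M$ we can write
$$W_{t-1}=(W^t_{t-1}-W^t_{t-2})+\sum_{L\le M}D_{L,t},\qquad D_{L,t}=W^t_{\tau_L}-W^t_{\tau_{2L}} .$$
The covariance of the first term with $h_t$ is at most $\|h\|_2^2$. The variable $D_{L,t}$ is a function of $(\xi_i)_{i\le\tau_L}$, and
$$0\le D_{L,t}+2Lm\le2Lm+\sum_{\tau_L-2L<i\le\tau_L}h_i .$$
Consider the $L$ indices $t$ that share one value of $\tau_L$, and shift this value to $0$. By (3.1) and (3.4), the sum of $\operatorname{Cov}(D_{L,t},h_t)$ over these indices is at most
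$$s_L\big((2A_L+2Lm)B_L\big)\le2s_L(A_LB_L)+2Lm\,t_L .$$
There are $2M/L$ such groups. Substituting in (3.5) proves the claim. ∎

The two claims give $aT\le6a^2\theta+6a^2+24\Sigma_M(h)+24mT$. Since $24m\le a/2$,
$$aT\le12(1+\theta)a^2+48\,\Sigma_M(h).\tag{3.6}$$

We now bound $r_L(A_LB_L)$ in two ways. Domination by the product law gives
$$L^{-1}r_L(A_LB_L)\le\tfrac32Lm^2.\tag{3.7}$$
Next, with bars denoting centered variables,
$$A_LB_L\le\bar A_L\bar B_L+\tfrac32LmB_L+LmA_L .$$
The Cauchy–Schwarz inequality and the same domination give
$$r_L(\bar A_L\bar B_L)\le\sqrt{\beta_L}\,\|\bar A_L\|_2\|\bar B_L\|_2\le\tfrac32\sqrt{\beta_L}\,LV_L(h).$$
Together with (3.2) and (3.4), this yields for $L\le M$
$$L^{-1}r_L(A_LB_L)\le\tfrac92\sqrt{\beta_L}\,\Sigma_M(h)+3m\,t_L.\tag{3.8}$$

Choose $L_0$, depending only on $\theta$, with $9\sum_{L>L_0}\sqrt{\theta/L}\le1/4$. In (3.3), use (3.7) for $L\le L_0$ and (3.8) for $L>L_0$. We obtain
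$$\Sigma_M(h)\le V_{4M}(h)+(3+6L_0)m^2+\tfrac14\Sigma_M(h)+6mT .$$
By (3.6) and the choice of $a$, we have $6mT\le Cm^2+\frac14\Sigma_M(h)$. Since $\Sigma_M(h)$ is finite, (b) follows. ∎

*Proof of Theorem 2.* – Letting $M\to\infty$ in (b) gives $\Sigma(h)\le C\|h\|_{2,\Gamma}^2$. Part (i) then follows from (a) and the monotonicity of $\Sigma$.

Applying (i) with $h=|f|+|g|$ shows that $\mathcal L_{2,\Gamma}$ is linear. Applying it with constant $h$ shows that bounded functions belong to it.

If $f\in\mathcal L_{2,\Gamma}$, then $\Sigma(|f|)<\infty$. By (a) and dominated convergence,
$$\sup_nV_n(f\mathbb 1_{\{|f|>N\}})\le72\,\Sigma(|f|\mathbb 1_{\{|f|>N\}})\longrightarrow0\qquad(N\to\infty).$$
For bounded functions, (2.1) implies the convergence of the variances and the central limit theorem, with a possibly degenerate limit [Ibragimov (1962)]. The last display extends both facts to $f$. Polarization and the Cramér–Wold device complete the proof. ∎

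## 4. PROOF OF THEOREM 1

We use only the following consequence of (2.2). For all large $k$, each $f\in\mathcal F$ lies in a bracket $[l_kf,u_kf]$ taken from a family of at most $\exp(4^k)$ brackets, and
$$\lim_{j\to\infty}\ \sup_{f\in\mathcal F}\ \sum_{k\ge j}2^k\|u_kf-l_kf\|_{2,\Gamma}=0.\tag{4.1}$$
Indeed, (2.2) implies that $e_k=\inf\{\delta>0:H_\Gamma(\delta,\mathcal F)\le4^k\}$ satisfies $\sum_{k\ge j}2^ke_k\to0$. It then suffices to take brackets of size at most $e_k+4^{-k}$.

**LEMMA 1.** – *Split $\{1,\dots,n\}$ into $n/q$ consecutive blocks $I$ of length $q$. There is a random variable $B\ge0$ with $\mathbb EB\le n\beta_q/q$ and the following property. If $|\psi|\le2q$ and $\operatorname{Var}\psi(\xi_I)\le8q$, then for every $x>0$,*
$$\mathbb P\Big(\Big|\sum_I\big(\psi(\xi_I)-\mathbb E\psi(\xi_I)\big)\Big|>C(\sqrt{nx}+qx)+4qB\Big)\le4e^{-x},$$
*where $C$ is universal.*

*Proof.* – By the coupling lemma of Berbee (1979), the odd blocks can be replaced by independent copies, each block being changed with probability at most $\beta_q$. The same holds for the even blocks. Let $B$ count the changed blocks, and apply Bernstein's inequality to each of the two independent families. ∎

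### The decomposition

Fix a large integer $j$. For $k\ge j$, partition $\mathcal F$ according to the brackets of levels $j,\dots,k$. This gives at most $\exp(2\cdot4^k)$ cells. Let $\pi_kf$ be a fixed element of the cell of $f$, and put
$$\Delta_k=\min_{j\le i\le k}(u_if-l_if),\qquad\delta_k=\min_{j\le i\le k}\big(C_0\|u_if-l_if\|_{2,\Gamma}+4^{-i}\big).$$
Both depend only on the cell of $f$ at level $k$, and both are nonincreasing in $k$. By Theorem 2,
$$|g|\le\Delta_k\quad\Longrightarrow\quad P|g|\le\delta_k\ \text{ and }\ \sup_qV_q(g)\le\delta_k^2.\tag{4.2}$$
By (4.1), $\eta_j=\sup_f\sum_{k\ge j}2^k\delta_k$ tends to $0$ as $j\to\infty$.

Let $4^p\le n<4^{p+1}$ with $p>j$, and put $q_k=2^{p-k}$ for $j\le k\le p$. Write $S_I(g)=\sum_{i\in I}g(\xi_i)$. For an interval $I$ of length $q_k$, the event $S_I(\Delta_k)>2q_k\delta_k$ forces the centered sum to exceed both $q_k\delta_k$ and $S_I(\Delta_k)/2$. Hence (4.2) gives
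$$\mathbb P\big(S_I(\Delta_k)>2q_k\delta_k\big)\le1/q_k,\qquad\mathbb E\big[S_I(\Delta_k);\,S_I(\Delta_k)>2q_k\delta_k\big]\le2\delta_k.\tag{4.3}$$

There are finitely many cells at level $j$. So the first bound shows that, with probability tending to one, a final stretch of fewer than $q_j$ observations contributes at most $3\eta_j$ to $\sup_f|Z_n(f-\pi_jf)|$. We may therefore assume that $q_j$ divides $n$.

For $j\le k<p$, split $\{1,\dots,n\}$ into blocks of length $q_k$. Let $G_k(i)=1$ if the block $I$ containing $i$ satisfies $S_I(\Delta_k)\le2q_k\delta_k$, and $G_k(i)=0$ otherwise. Set $G_{j-1}=1$ and $G_p=0$.

Let $v_k=\pi_{k+1}f-\pi_kf$ for $k<p$, and $v_p=f-\pi_pf$. Define
$$T_k=\sum_{i=1}^nv_k(\xi_i)G_k(i),\qquad R_k=\sum_{i=1}^n\Delta_k(\xi_i)\,G_{k-1}(i)\,(1-G_k(i)).$$
For fixed $i$, group the levels with $G_k(i)=0$ into maximal runs. Over a run starting at $k$, the sum of the links at $\xi_i$ telescopes and is bounded in absolute value by $\Delta_k(\xi_i)$. Therefore
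$$\sqrt n\,|Z_n(f-\pi_jf)|\le\sum_{k=j}^{p-1}|T_k-\mathbb ET_k|+\sum_{k=j}^p(R_k+\mathbb ER_k).\tag{4.4}$$

### Control of the means

By (4.3), or by (4.2) when $k=p$,
$$\mathbb ER_k\le2n\delta_k/q_k\le4\sqrt n\,2^k\delta_k.\tag{4.5}$$

### Control of the first remainder

By Theorem 2, $Z_q(\Delta_j)$ converges in law together with its second moment. Its square is thus uniformly integrable. The argument leading to (4.3) gives
$$n^{-1/2}\,\mathbb ER_j\le2^{j+2}\delta_j^{-1}\,\mathbb E\big[Z_{q_j}(\Delta_j)^2;\,Z_{q_j}(\Delta_j)>\delta_j\sqrt{q_j}\big]\longrightarrow0 .$$
As there are finitely many cells at level $j$, $\sup_fR_j/\sqrt n$ tends to $0$ in probability.

### Control of the fluctuations

Let $j\le k<p$. Both $T_k$ and $R_{k+1}$ are sums, over the blocks of length $q_k$, of a fixed function of the block. Both block functions are bounded by $2q_k\delta_k$.

For $T_k$, subtract the constant $q_kPv_k$ from the block function. By (4.2) and (4.3), its variance is at most
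$$q_k\delta_k^2+q_k^2\delta_k^2\,\mathbb P(G_k=0)\le2q_k\delta_k^2 .$$
For $R_{k+1}$, the block function is nonnegative with mean at most $4\delta_k$. Its variance is thus at most $8q_k\delta_k^2$.

After division by $\delta_k$, Lemma 1 applies to all these functions, and there are at most $2\exp(8\cdot4^k)$ of them. Let $B^{(k)}$ be the variable given by the lemma for $q=q_k$. Since $n\le4\cdot4^kq_k^2$,
$$\mathbb E\sum_k4^{-k}B^{(k)}\le4\sum_kq_k\beta_{q_k}\le8\theta .$$
Given $\varepsilon>0$, take $x=c\,4^k$ with $c$ large, and note that $q_k4^k\le2^k\sqrt n$. A union bound and Markov's inequality show that, outside an event of probability $\varepsilon$,
$$|T_k-\mathbb ET_k|+|R_{k+1}-\mathbb ER_{k+1}|\le C_\varepsilon\sqrt n\,2^k\delta_k\qquad(f\in\mathcal F,\ j\le k<p).$$
Here $C_\varepsilon$ depends only on $\varepsilon$ and $\theta$.

*End of the proof.* – Inserting these bounds in (4.4) and enlarging $C_\varepsilon$, we obtain
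$$\limsup_n\ \mathbb P^*\Big(\sup_{f\in\mathcal F}|Z_n(f-\pi_jf)|>C_\varepsilon\eta_j\Big)\le\varepsilon .$$
The map $\pi_j$ has finite range, $\eta_j\to0$, and the finite dimensional laws converge by Theorem 2. Theorems 1.5.4 and 1.5.6 of van der Vaart and Wellner (1996) give the conclusion. ∎

## 5. REMOVING THE BRACKETING ASSUMPTION

We now assume only that $\beta_n=O((\log n)^{-8})$. The notation of sections 3 and 4 is not used here.

Let $\xi'$ be an independent copy of $\xi$. The sequence $\zeta_i=(\xi_i,\xi_i')$ has mixing coefficients at most $2\beta_n$. A *word* is a finite sequence of pairs $(x_i,x_i')$, called letters, and its *charge* is $\sum_i(\delta_{x_i}-\delta_{x_i'})$. Exchanging the two coordinates in every letter reverses the sign of the charge. Let $S_n$ be the charge of $(\zeta_1,\dots,\zeta_n)$.

For a countable class $\mathcal G$, let $\|\cdot\|_{\mathcal G}$ be the supremum norm over $\mathcal G$. Let $\psi(n)$ be the expected norm of the charge of $n$ independent letters with law $P\otimes P$, and put
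$$\omega(\mathcal G)=\limsup_n\ \psi(n)/\sqrt n .$$

**PROPOSITION 2.** – *Let $\varepsilon\in(0,1)$. There exist a symmetric random charge $Y$, constants $0<c\le1\le C$, and random charges $T_n,R_n$ with the following properties. Here $U_n$ is a sum of $n$ independent copies of $Y$, and $\mathcal G$ is any countable class with $\omega(\mathcal G)<\infty$.*

(a) $\mathbb P(S_n\ne T_n+R_n)\le\varepsilon$.

(b) $\limsup_nn^{-1/2}\,\mathbb E\|R_n\|_{\mathcal G}\le\varepsilon\,\omega(\mathcal G)$.

(c) *For all large $n$ and all $t>0$,*
$$\mathbb P(\|U_{\lfloor cn\rfloor}\|_{\mathcal G}>t)\le2\mathbb P(\|T_n\|_{\mathcal G}>t)+\varepsilon,\qquad\mathbb P(\|T_n\|_{\mathcal G}>t)\le2\mathbb P(\|U_{\lceil Cn\rceil}\|_{\mathcal G}>t)+\varepsilon .$$

(d) *If $\mathbb EY(f)^2<\infty$, then $T_n(f)/\sqrt n$ converges to a centered normal law.*

### Construction of $Y$

Let $\ell_0$ be a large integer, and put
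$$g_k=\lceil(2^k\ell_0)^{1/4}\rceil,\qquad\ell_{k+1}=2\ell_k+g_k,\qquad b_k=2\beta_{g_k},$$
$$d_k=3\sum_{i\ge k}b_i,\qquad\tau_k=\frac1{16(k+1)^2},\qquad\chi_k=\frac{4\sqrt{d_k}}{\tau_k}.$$
The mixing assumption gives $d_k=O((k+\log\ell_0)^{-7})$. Hence
$$\sum_k\big(d_k+\chi_k+g_k\ell_k^{-1/2}\big)\longrightarrow0\qquad(\ell_0\to\infty).\tag{5.1}$$
We may also assume that $2d_k\le\tau_k$, $\ \chi_k\le1/2$ and $2^k\ell_0\le\ell_k\le2^{k+1}\ell_0$ for all $k$.

A word of length $\ell_k$ is said to have *level* $k$. Let $\mu_k$ be the law of $(\zeta_1,\dots,\zeta_{\ell_k})$. A word of level $k+1$ consists of two *halves* $x,y$ of level $k$, separated by a *middle* of length $g_k$.

Under $\mu_{k+1}$, the law of $(x,y)$ is within $b_k$ of $\mu_k\otimes\mu_k$ in total variation. So there is a function $\gamma_k(x,y)\in[0,1]$ such that the $(x,y)$-marginal of $\gamma_k\mu_{k+1}$ is the infimum of these two laws. The measure $\gamma_k\mu_{k+1}$ has mass at least $1-b_k$.

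Let $\nu\le\mu_{k+1}$ be a positive measure. Let $H$ be the density of the $(x,y)$-marginal of $\gamma_k\nu$ with respect to $\mu_k\otimes\mu_k$, symmetrized in $x$ and $y$. Then $0\le H\le1$. Define
$$A=\Big\{x:\int H(x,y)\,\mu_k(dy)\ge2\tau_k\Big\},\qquad w(x)=\mathbb 1_A(x)\int_AH(x,y)\,\mu_k(dy),$$
$$\kappa(\nu)=\mathbb 1_A(x)\mathbb 1_A(y)\,\gamma_k\nu,\qquad\Phi_k\nu=w\mu_k .$$
Thus $\Phi_k\nu\le\mu_k$ is the average of the laws of the two halves under $\kappa(\nu)$.

Write $|\nu|$ for the total mass and put $\eta=1-|\nu|+b_k$. Markov's inequality gives $\mu_k(A^c)\le2\eta$. The restriction to $A\times A$ removes mass at most $4\tau_k\mu_k(A^c)$. Consequently
$$1-|\Phi_k\nu|\le(1+8\tau_k)\eta,\qquad w\ge2\tau_k-2\eta\ \text{ on }A.\tag{5.2}$$

The map $\Phi_k$ is monotone and is continuous along decreasing sequences. Hence $\Phi_k\cdots\Phi_{K-1}\mu_K$ decreases, as $K\to\infty$, to a measure $\nu_k$, and $\nu_k=\Phi_k\nu_{k+1}$. Since $\prod_k(1+8\tau_k)<3$, (5.2) gives
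$$z_k:=|\nu_k|\ge1-d_k .$$
Put $\kappa_k=\kappa(\nu_k)$ and $\lambda_k=\nu_k-\kappa_k$ for $k\ge1$, and $\lambda_0=\nu_0$. Then $|\kappa_k|=z_{k-1}$. All these measures are invariant under the exchange of $\xi$ and $\xi'$. A bar will denote normalization to mass one.

**CLAIM 3.** – *Under $\bar\kappa_{k+1}$, the two halves, taken in random order, have marginals $\bar\nu_k$. Their density $1+u$ with respect to $\bar\nu_k\otimes\bar\nu_k$ satisfies $\|u\|_2\le\chi_k$.*

*Proof.* – Take $\nu=\nu_{k+1}$ above. Then $\eta\le d_k$, so $w\ge\tau_k$ on $A$. With $H_A=H\mathbb 1_{A\times A}$, we have $1+u=z_kH_A/(w\otimes w)$. Both $z_kH_A$ and $w\otimes w$ take values in $[0,1]$ and have integral $z_k^2$. Hence
$$\|u\|_2^2\le\frac1{z_k^2\tau_k^2}\int|z_kH_A-w\otimes w|\,d\mu_k^{\otimes2}\le\frac{2(1-z_k^2)}{z_k^2\tau_k^2}\le\chi_k^2 .\qquad∎$$

Let $a_k=|\lambda_k|/\ell_k$ and $a=\sum_ka_k$. We define $Y$ by choosing a level $k$ with probability $a_k/a$ and taking the charge of a word with law $\bar\lambda_k$. Since $\lambda_k\le\mu_k$, we have $\|Y\|_{\mathcal G}<\infty$ a.s. whenever $\omega(\mathcal G)<\infty$.

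### Proof of Proposition 2

*Cutting the sample.* – Fill $\{1,\dots,n\}$ from the left with intervals called *roots*. A root of level $k$ has length $\ell_k$ and is followed by $g_k$ unused indices. At each step, take the highest level that fits.

Since $\ell_{k+1}+g_{k+1}<3(\ell_k+g_k)$, there are at most two roots of each level, and $O(n^{1/4})$ indices remain unused. Outside an event of probability $2\sum_k(b_k+d_k)$, the words on the roots can be made equal to independent words with laws $\bar\nu_k$. We work with the latter.

We now descend from the highest root level $K$. At level $k$ we have $M_k$ words. Conditionally on the counts and on the retained words of higher levels, they are i.i.d. with law $\bar\nu_k$.

Retain each word independently with probability $d\lambda_k/d\nu_k$. The number $N_k$ retained is binomial with parameters $M_k$ and $p_k=|\lambda_k|/z_k$. Given $N_k$, the retained words have law $\bar\lambda_k$, the others have law $\bar\kappa_k$, and all are independent. At level $0$ every word is retained.

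For $k\ge1$, remove the middles of the other words and permute their $2(M_k-N_k)$ halves at random. By Claim 3 and Lemma 2 of the appendix, the result is within $\chi_{k-1}$ in total variation of an i.i.d. sample from $\bar\nu_{k-1}$, whatever the number of words. Replace it by such a sample through a maximal coupling, using fresh randomness, and add the roots of level $k-1$. This restores the conditional i.i.d. property at level $k-1$.

Let $T_n$ be the total charge of the retained words. Let $R_n$ be the total charge of the removed middles and of the unused letters. Given all the counts $N_k$, the retained words are independent with laws $\bar\lambda_k$. If every coupling succeeds, then $S_n=T_n+R_n$. By (5.1), this proves (a) for large $\ell_0$.

*Control of $R_n$.* – At most $n/\ell_{k+1}$ middles of length $g_k$ are removed. Condition on their number $D$ and fix a position within the middle. The $D$ letters at this position are i.i.d., with an exchange-invariant law $\varrho\le2\,P\otimes P$.

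Write $P\otimes P=(\varrho+\varrho')/2$. Among $2D$ draws from this mixture, at least $D$ come from $\varrho$ with probability at least $1/2$. Adding independent symmetric terms cannot decrease an expected norm. So the charge of our $D$ letters has expected norm at most $2\psi(2D)\le4\psi(D)$. Therefore
$$\mathbb E\|R_n\|_{\mathcal G}\le O(n^{1/4})\,\psi(1)+4\sum_kg_k\,\psi(\lfloor n/\ell_{k+1}\rfloor).$$
Since $\sup_n\psi(n)/\sqrt n<\infty$, Fatou's lemma and (5.1) give (b).

*Control of the counts.* – Let $\bar M_k$ be the value that $M_k$ would have if no word were retained above level $k$. For $k\le K$,
$$\frac n{8\ell_k}\le2^{K-k}\le\bar M_k\le\frac n{\ell_k}.$$
Since $1-p_k=z_{k-1}/z_k$ for $k\ge1$, we have $\mathbb E(\bar M_k-M_k)\le d_k\bar M_k$. So, outside an event of probability $2\sum_kd_k$,
$$na_k/16\le M_kp_k\le2na_k\qquad(k\le K).\tag{5.3}$$
The upper bound holds everywhere.

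A binomial law with parameters $M,p$ is within $p$ in total variation of the Poisson law with mean $Mp$ [Barbour and Hall (1984)]. We can therefore couple the counts with independent unit Poisson processes $\mathcal N_k$ so that $N_k=\mathcal N_k(M_kp_k)$ for $1\le k\le K$, except with probability $\sum_{k\ge1}p_k\le2d_0$.

At level $0$, use $N_0=M_0$ and the law of large numbers for $\mathcal N_0$. Above level $K$, use $n\sum_{k>K}a_k\le4d_K\to0$. Together with (5.3), this shows that, for large $\ell_0$ and $n$, with probability at least $1-\varepsilon/2$,
$$\mathcal N_k(na_k/32)\le N_k\le\mathcal N_k(4na_k)\qquad\text{for all }k.$$
The superposition of the processes $\mathcal N_k(a_k\,\cdot)$ has rate $a$, and its levels are i.i.d. with law $(a_k/a)$. Hence, with probability at least $1-\varepsilon$, the vector $(N_k)$ lies between the level counts of $\lfloor an/64\rfloor$ and of $\lceil8n\rceil$ independent copies of $Y$. Condition on the counts and apply Lévy's inequality for independent symmetric summands. This proves (c).

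*The normal limit.* – The ratio $\ell_k/2^k$ has a limit $\ell$, and $\bar M_k/n\to2^{-k}/\ell$ for each $k$. For fixed $k<k'$, the law of large numbers gives
$$M_k=2^{k'-k}(z_k/z_{k'})M_{k'}+o_P(n).$$
Also $\mathbb E(\bar M_{k'}-M_{k'})\le d_{k'}\bar M_{k'}$. Letting $k'\to\infty$, we see that $M_k/n$, and hence $N_k/n$, converges in probability to a constant.

The contribution of the levels $k\le k'$ to $T_n(f)/\sqrt n$ is therefore asymptotically centered normal. Since $\mathbb EN_k\le2na_k$, the other levels contribute a variance at most $2a\,\mathbb E[Y(f)^2;\ \text{level}>k']$. This tends to $0$ as $k'\to\infty$, which proves (d). ∎

### Proof of Theorem 3

Take $Y$ from Proposition 2 with $\varepsilon=1/50$. Define
$$\rho_S(\mathcal G)=\inf\Big\{t>0:\ \limsup_n\mathbb P(\|S_n\|_{\mathcal G}>t\sqrt n)<1/4\Big\},$$
and define $\rho_U(\mathcal G)$ in the same way from $U_n$. By (a) and (b), for $t>\omega(\mathcal G)$,
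$$\limsup_n\ \mathbb P(\|S_n-T_n\|_{\mathcal G}>t\sqrt n)\le2\varepsilon .$$
Combine this with (c) and with Lemma 3 for $J=16$. Since $1/8+5\varepsilon<1/4$, we obtain
$$\rho_S(\mathcal G)\le C\big(\rho_U(\mathcal G)+\omega(\mathcal G)\big),\qquad\rho_U(\mathcal G)\le C\big(\rho_S(\mathcal G)+\omega(\mathcal G)\big),\tag{5.4}$$
with $C$ independent of $\mathcal G$. The same holds, with another constant, for the $Y$ associated with any smaller $\varepsilon$.

*Proof of* (i). – Take $\mathcal G=\{f\}$, so that $\omega^2\le2\operatorname{Var}_Pf$. By Lemmas 3 and 4, $Z_n(f)$ is bounded in probability exactly when $\rho_S<\infty$. By Lemma 3 and the classical converse to the central limit theorem, $\rho_U<\infty$ exactly when $\mathbb EY(f)^2<\infty$. So (5.4) gives the first assertion.

Suppose that these conditions hold. Then (d) applies for every small $\varepsilon$. By (a) and (b), the law of $S_n(f)/\sqrt n$ is within $\varepsilon+\sqrt{\varepsilon\omega}+o(1)$, in the Prokhorov metric, of a centered normal law that does not depend on $n$. Letting $\varepsilon\to0$ shows that it converges to some $N(0,2\sigma^2)$.

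By Cramér's decomposition theorem, every limit point of the laws of $Z_n(f)$ has the form $N(b,\sigma^2)$. The set of such $b$ is bounded, by tightness. It is also stable under multiplication by $\sqrt2$, since two consecutive normalized sums of length $n$ are asymptotically independent. Hence $b=0$.

Finally, $\rho_S$ and $\rho_U$ are now fixed multiples of $\sigma(f)$ and of $(\mathbb EY(f)^2)^{1/2}$. The two inequalities follow from (5.4).

*Proof of* (ii). – By (i) and the Cramér–Wold device, finite dimensional Gaussian convergence holds for $Z_n$ if and only if it holds for $U_n/\sqrt n$. Assume that it holds.

To a finite partition of $\mathcal F$, associate the class $\mathcal G$ of differences of two functions in the same cell. We use the tightness criterion of van der Vaart and Wellner (1996, Theorem 1.5.6). By Lemmas 3 and 4, $Z_n$ is asymptotically tight exactly when $\rho_S(\mathcal G)$ can be made arbitrarily small by the choice of the partition. By Lemma 3, the same holds for $U_n/\sqrt n$ and $\rho_U(\mathcal G)$.

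Since $\mathcal F$ is $P$-Donsker, $\omega(\mathcal G)$ can also be made arbitrarily small [*ibid.*, Corollary 2.3.12]. All three quantities decrease when the partition is refined. So (5.4) proves (ii). ∎

## 6. APPENDIX

### A. Shuffled pairs

**LEMMA 2.** – *Let $1+u$ be a symmetric probability density with respect to $\nu\otimes\nu$, with both marginals equal to $\nu$ and with $\|u\|_2\le\chi\le1/2$. Draw $D$ independent pairs from it and permute the $2D$ coordinates at random. The resulting law is within $\chi$ of $\nu^{\otimes2D}$ in total variation.*

*Proof.* – Expand $\prod_i(1+u(x_{2i-1},x_{2i}))$ and symmetrize. The term of degree $j$ in $u$ is $\binom Dj$ times an average of $\binom{2D}{2j}$ functions, one for each set of $2j$ coordinates. Each has $\mathcal L_2$-norm at most $\chi^j$.

Functions attached to different sets are orthogonal, because $u$ is centered in each variable. Since $\binom Dj^2\le\binom{2D}{2j}$, the squared $\mathcal L_2$-distance from the density to $1$ is at most
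$$\sum_{j=1}^D\binom Dj^2\binom{2D}{2j}^{-1}\chi^{2j}\le\frac{\chi^2}{1-\chi^2}.$$
The total variation distance is at most half the square root of this bound. ∎

### B. Tail probabilities and centering

Let $\mathcal G\subset\mathcal L_2(P)$ be countable, with $\omega(\mathcal G)<\infty$.

**LEMMA 3.** – *If $t>\rho_S(\mathcal G)$ and $J\ge1$ is an integer, then $\limsup_n\mathbb P(\|S_n\|_{\mathcal G}>t\sqrt{Jn})\le1/J$. The same holds for $U_n$ and $\rho_U$.*

*Proof.* – Take $J$ blocks of length $n$, separated by gaps whose length tends to infinity so slowly that their charges have norm $o_P(\sqrt n)$. The blocks are asymptotically independent in total variation. So, for large $n$, a sum of $J$ independent copies of $S_n$ has norm greater than $t\sqrt{Jn}$ with probability less than $1/4$.

Put $p=\mathbb P(\|S_n\|_{\mathcal G}>t\sqrt{Jn})$. Lévy's inequality for the largest summand gives $1-(1-p)^J\le1/2$, so $p\le1/J$. For $U_n$ no gaps are needed. ∎

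**LEMMA 4.** – *If $\mathbb P(\|S_n\|_{\mathcal G}>t\sqrt n)\le p<1/3$ for all large $n$, then $\mathbb P(\|Z_n\|_{\mathcal G}>7t)\le p$ for all large $n$.*

*Proof.* – By Fubini's theorem applied to $\xi'$, there are deterministic functions $y_n$ on $\mathcal G$ with
$$\mathbb P(\|Z_n-\sqrt n\,y_n\|_{\mathcal G}>t)\le p .$$
Apply this to a sample of length $2n$ and to its two halves. The three complementary events have a common point, so
$$\|y_{2n}-y_n\|_{\mathcal G}\le(1+2^{-1/2})\,t/\sqrt n .$$
By the ergodic theorem, $y_n(f)\to0$ for each $f$. Summing along $n,2n,4n,\dots$ gives $\sqrt n\,\|y_n\|_{\mathcal G}\le6t$. ∎
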